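# Fixed Orders for Dual Coordinate Descent: A Dimension-free Rate for Least Squares and a Worst-case Barrier for L1-SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate descent normally uses a new random order in every pass, because one fixed order can be slower by a factor quadratic in the number $l$ of instances. This paper asks whether a schedule designed for the data can replace the randomness. Without bound constraints it can. For every convex quadratic that is bounded below, there are two orders whose alternation attains the rate of independent sampling, from every initial point, up to an absolute constant. No logarithmic factor is lost, although our constant is far from practical. For L1- and L2-SVM with a nondegenerate optimum, two orders give the corresponding rate in the final phase. A global version fails for L1-SVM. We give problems on which random sampling halves the expected error in two passes, while every predetermined schedule needs $\Omega(l^{1/3})$ passes from its worst initial point. For schedules that reuse $m$ orders, the same construction gives $\Omega(l/m^2)$.

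## 1. Introduction

Linear support vector machines (SVM) are often trained through their dual. For instances $x_i\in R^n$ with labels $y_i=\pm1$, $i=1,\dots,l$, the dual is

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^T\bar Q\alpha-e^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le U,\ \forall i. \tag{1}$$

Here $e$ is the vector of ones, $\bar Q=Q+D$, and $Q_{ij}=y_iy_jx_i^Tx_j$. With penalty parameter $C$, the hinge loss (L1-SVM) gives $U=C$ and $D=0$. The squared hinge loss (L2-SVM) gives $U=\infty$ and $D=I/(2C)$. Regularized least squares has the L2-SVM objective and no constraints.

Hsieh et al. (2008) minimize (1) exactly in one variable at a time. They store $w=\sum_iy_i\alpha_ix_i$, so a pass of $l$ updates costs time proportional to the number of nonzeros in the data. They prove linear convergence with an unspecified constant, and report a large gain from permuting the variables before each pass. Global rates for the cyclic order were later given by Wang and Lin (2014) and Gladin and Ibodova (2026).

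The effect of the order is an old question (Varga, 1959), and it is best understood without constraints. Scale $\bar Q$ to have unit diagonal, and let $\lambda$ and $\lambda_{\max}$ be its smallest nonzero and largest eigenvalues. For positive definite problems, independent sampling needs $O(\lambda^{-1}\log(1/\epsilon))$ passes to reduce the expected error by a factor $\epsilon$ (Leventhal & Lewis, 2010; Nesterov, 2012). Shalev-Shwartz and Zhang (2013) give related bounds for SVM. Li and Sun (2026) obtain the same unconstrained rate when every pass uses a new random permutation.

Deterministic guarantees are much weaker. Oswald and Zhou (2017) show that some single order needs $O(\lambda_{\max}^2\lambda^{-1}\log(1/\epsilon))$ passes. For correlated instances, $\lambda_{\max}$ can be proportional to $l$. Sun and Ye (2021) show that the resulting loss of $l^2$ is real, on a matrix for which all orders are equivalent. Alternating an order with its reverse does not remove the worst-case gap (Xiao et al., 2019).

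These results leave open whether randomness is needed at all. We show that *the answer depends on the bound constraints*.

- Without constraints, two well-chosen orders remove all dependence on $l$ and $\lambda_{\max}$ from the rate (Table 1). Neither one order nor two random orders can do this.
- For L1-SVM, a predetermined schedule can be polynomially slower than random sampling from its worst initial point, however it is designed and whether or not it is periodic.

*Table 1.* Passes sufficient for an unconstrained positive definite problem. The factor $\log(1/\epsilon)$ is omitted.

| Schedule | Passes | Guarantee |
|---|---|---|
| Independent sampling | $O(1/\lambda)$ | in expectation |
| New permutation in each pass | $O(1/\lambda)$ | in expectation |
| Best single order | $O(\lambda_{\max}^2/\lambda)$ | deterministic |
| Two designed orders (Theorem 1) | $O(1/\lambda)$ | deterministic |

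Section 2 presents the method and its rate, and Section 3 covers computing and using the orders. Section 4 treats bound constraints. Section 5 compares with other approaches, and Section 6 concludes. The longer proofs are in the appendices.

## 2. A Coordinate Descent Method with Two Orders

In this section and the next there are no constraints. We allow any function $f(\alpha)=\frac12\alpha^T\bar Q\alpha-b^T\alpha$ with $\bar Q$ positive semi-definite and a minimizer $\alpha^*$. A variable with $\bar Q_{ii}=0$ then does not affect $f$, so we assume $\bar Q_{ii}>0$ throughout the paper. The *error* is $f(\alpha)-f^*$, where $f^*=f(\alpha^*)$.

---

**Algorithm 1** Coordinate descent with two fixed orders

- Given $\alpha$ and permutations $\pi,\sigma$ of $\{1,\dots,l\}$.
- Repeat: for $i=\pi(1),\dots,\pi(l),\sigma(1),\dots,\sigma(l)$, set
$$\alpha_i\leftarrow\alpha_i-\nabla_if(\alpha)/\bar Q_{ii}.$$
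When solving (1), clip the new value to $[0,U]$.

---

Let $\Lambda$ be the diagonal part of $\bar Q$ and let $H=\Lambda^{-1/2}\bar Q\Lambda^{-1/2}$. Thus $\lambda$ is the smallest nonzero eigenvalue of $H$.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. For every unconstrained problem as above there are orders $\pi,\sigma$, depending only on $\bar Q$, such that two passes of Algorithm 1 take any $\alpha$ to a point $\alpha^+$ with*

$$f(\alpha)-f(\alpha^+)\ge\frac c2\,g^T(I+H)^{-1}g,\qquad g=\Lambda^{-1/2}\nabla f(\alpha).$$

*In particular,*

$$f(\alpha^+)-f^*\le\Big(1-\frac{c\lambda}{1+\lambda}\Big)\big(f(\alpha)-f^*\big).$$

For regularized least squares with $\|x_i\|\le R$, we have $\lambda\ge1/(1+2CR^2)$. Algorithm 1 therefore needs $O((1+CR^2)\log(1/\epsilon))$ passes, whatever the numbers of instances and features.

We prove the theorem in a geometric form. Write $H=AA^T$, where $A$ has full column rank $r$ and unit rows $a_i^T$. Put

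$$S=A^TA=\sum_ia_ia_i^T,\qquad u=A^T\Lambda^{1/2}(\alpha-\alpha^*).$$

The error is $\|u\|^2/2$, and $g=Au$. Updating $\alpha_i$ replaces $u$ by $(I-a_ia_i^T)u$. Let $W$ be the product of the $2l$ projections in two passes. Appendix A shows that any unit vectors spanning $R^r$, with repetitions allowed, have two orders for which

$$\|u\|^2-\|Wu\|^2\ge c\,u^TS(I+S)^{-1}u\qquad\forall u. \tag{2}$$

Since $u^TS(I+S)^{-1}u=g^T(I+H)^{-1}g$ and $S\succeq\lambda I$, Theorem 1 follows. Changing a label only changes the sign of $a_i$, so one pair of orders serves all labelings of the data.

To see why a second order helps, consider identical instances. A pass makes little progress when the errors $\alpha_i-\alpha_i^*$ vary slowly along its order. We need two orders such that only a nearly constant vector varies slowly along both. For general data this must hold at a different time scale for each eigenvalue of $S$. The main difficulty is to treat all scales together without paying for their number.

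The next result compares this approach with every other schedule.

**Theorem 2** *Suppose that $\bar Q$ is positive definite and there are no constraints.*

1. *There is a non-optimal initial point from which any $k$ passes, even with adaptively chosen permutations, leave at least a fraction $1-4k\lambda$ of the error.*
2. *Let $\tau^*$ be the length of the shortest index sequence that halves the error from every initial point. Let $\lambda^*=\max_p\lambda_{\min}(\sum_ip_ia_ia_i^T)$, where $p$ ranges over probability vectors. Then $\tau^*=\Theta(1/\lambda^*)$. Moreover, repeating one sequence of length at most $4l$ reduces the error by any factor $\epsilon\le1/2$ in $O(\tau^*\log(1/\epsilon))$ updates. All implied constants are absolute.*

The proof is in Appendix B. By part 2, a semi-definite program determines the length of the best halving schedule up to a constant.

## 3. Implementation Issues

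### 3.1. Finding the Orders

The construction uses the following form of the Kadison–Singer theorem of Marcus et al. (2015). All matrix norms are spectral norms unless stated otherwise.

**Signing theorem** (Kyng et al., 2020, Corollary 1.6). *For any finite family of vectors $v_j$ there are signs $\varepsilon_j=\pm1$ with*

$$\Big\|\sum_j\varepsilon_jv_jv_j^T\Big\|\le4\,\Big\|\sum_j\|v_j\|^2v_jv_j^T\Big\|^{1/2}. \tag{3}$$

Ezeunala and Jiang (2026) give a deterministic polynomial-time version with a larger constant. Theorem 1 of arXiv:2612.50729 gives one with constant 5, and we use 5 in our estimates.

Our construction has $O(\log l)$ rounds. Each round factorizes matrices of order $O(l^3)$ and finds one signing. It is therefore deterministic and takes polynomial time, if arithmetic and matrix factorizations are treated as exact. It costs much more than solving a single problem.

### 3.2. Acceleration

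A fixed schedule defines a fixed linear operator, which can serve as a preconditioner.

**Corollary 3** *Suppose that $\bar Q$ is positive definite and there are no constraints. Precondition conjugate gradient by four passes, in the orders $\pi$, $\sigma$, reversed $\sigma$, and reversed $\pi$. Then $O(\lambda^{-1/2}\log(1/\epsilon))$ iterations reduce the error by a factor $\epsilon\le1/2$.*

*Proof.* The four passes map $u$ to $W^TWu$. Hence the preconditioned matrix is self-adjoint in the $\bar Q$ inner product and similar to $I-W^TW$. Since $\lambda\le1$, (2) puts its eigenvalues in $[c\lambda/2,1]$. The standard bound for conjugate gradient applies. ∎

This matches accelerated randomized coordinate descent (Lee & Sidford, 2013) on $H$. The iteration is deterministic and needs no estimate of $\lambda$.

## 4. Bound Constraints

### 4.1. The Final Rate for SVM

Let $\alpha^*$ be optimal for (1), and let $F=\{i:0<\alpha_i^*<U\}$. We call $\alpha^*$ *nondegenerate* if $F\ne\emptyset$, $\bar Q_{FF}$ is positive definite, and $\nabla_if(\alpha^*)\ne0$ for all $i\notin F$. Let $\lambda_F=\lambda_{\min}(H_{FF})$.

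**Corollary 4** *Suppose that L1- or L2-SVM has a nondegenerate optimum. There are two orders, depending on $\bar Q$ and $F$, such that for every feasible initial point there is a $k_0$ with*

$$f(\alpha^{2k+2})-f^*\le(1-c\lambda_F/2)\big(f(\alpha^{2k})-f^*\big)\qquad\forall k\ge k_0.$$

*Here $\alpha^k$ is the iterate after $k$ passes. For L2-SVM, $\lambda_F\ge1/(1+2CR^2)$.*

*Proof.* All optima have the same gradient, so nondegeneracy makes $\alpha^*$ unique. Apply Theorem 1 to $\bar Q_{FF}$ and insert the other indices anywhere in the two orders.

Coordinate descent on (1) converges to an optimum whenever every window of some fixed length updates all variables (Luo & Tseng, 1992). For $i\notin F$, the derivative is eventually bounded away from zero, so $\alpha_i$ reaches its bound and stays there. For $i\in F$, clipping eventually stops. From then on Theorem 1 applies to the problem in $\alpha_F$, and $\lambda_F\le1$. ∎

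### 4.2. A Lower Bound for L1-SVM

For L1-SVM, the restriction to $k\ge k_0$ hides a real obstacle.

**Theorem 5** *Let $m\ge1$ and let $l$ be a multiple of $16m$. There is an L1-SVM problem with $l$ unit instances, $8m-1$ features and $C=1$ that has the following properties. Write $G_0$ for the initial error.*

1. *From any feasible point, $kl$ independent uniform updates leave expected error at most $e^{-k/2}G_0$.*
2. *From any feasible point with $w=0$, $k$ passes in independent random orders leave expected error at most $(7/8)^kG_0+128m^2$.*
3. *For every list of $m$ index sequences, each of length at most $l$, there is a feasible point with $w=0$ and $G_0=l/2$ such that the following holds. After any $k$ sequences from the list are run, with reuse and adaptive choice allowed, the error is at least $l/2-256m^2k$.*

The proof is in Appendix C. By part 3, any $m$ stored orders need at least $l/(1024m^2)$ passes to halve the error from their worst initial point. For two orders this is $\Omega(l)$. A constant number of passes requires $m=\Omega(\sqrt l)$.

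Giving up periodicity does not close the gap. Take $l=2048m^3$ and cut the first $ml$ updates of any predetermined schedule into $m$ sequences. From some initial point, three quarters of the error remain after these updates. Every predetermined schedule thus needs $\Omega(l^{1/3})$ passes.

## 5. Relations with Other Methods

### 5.1. One Order and Two Random Orders

Theorem 1 needs both the second order and a careful choice of the pair.

**Proposition 6** *Let $s\ge16$. Let $H$ be block diagonal with $s\times s$ blocks $(I+ee^T)/2$, so that $\lambda=1/2$. Let $\rho$ be the spectral radius of $W$.*

1. *If $l=s$ and $\pi=\sigma$, then $\rho^2\ge1-256/l^2$.*
2. *If $l=s^2s!$ and $\pi,\sigma$ are independent and uniform, then $\rho^2\ge1-256/s^2$ with probability at least $1-e^{-s}$.*

Part 1 is the example of Sun and Ye (2021). Part 2 shows that a random pair can lose a factor $\Omega((\log l/\log\log l)^2)$. Both are proved in Appendix D.

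### 5.2. Earlier Techniques

Li and Sun (2026, Proposition 4.1) prove an inequality of the form (2) for the average over all permutations. Theorem 1 shows that two permutations achieve it for all vectors at once.

The closest deterministic result is that of Oswald and Zhou (2017). Following a suggestion of Kashin, they use paving to find an order in which the triangular part of $H$ has norm $O(\lambda_{\max})$. That norm is at least $(\lambda_{\max}-1)/2$ in every order, so a bound on it alone cannot remove $\lambda_{\max}$. We bound the triangular part of a damped version of $H$, and use the second order to control what the damping removes.

Repeated halving by the Kadison–Singer theorem appears in frame theory (Nitzan et al., 2016), as does choosing one vector from each group (Bownik & Londner, 2019). We adapt these ideas to a triangular matrix by factorizing it anew in each round. Part 2 of Theorem 5 uses a stability coupling in the style of Hardt et al. (2016) and Nagaraj et al. (2019).

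## 6. Discussion and Conclusions

Without constraints, two designed orders can replace random sampling at a constant cost. For L1-SVM, no predetermined schedule can do so uniformly over initial points. Fresh randomness therefore has a role in L1-SVM that it does not have in least squares.

Our proof gives only $c>2^{-104}$, so Theorem 1 determines the order of growth and does not yield a practical solver. The initial point in Theorem 5 depends on the schedule, and the theorem gives no lower bound for the usual start $\alpha=0$. Whether two designed orders give a global dimension-free rate for L2-SVM remains open.

## Appendix A. Proof of Theorem 1

We prove (2). Let $K=2^{48}$, and let $T$ be the power of two in $[l,2l)$. Define

$$\Theta=\frac{S}{KT},\qquad\Phi=I-\Theta,\qquad\|x\|_S^2=x^TSx.$$

Since $\operatorname{tr}S=l$, we have $0\prec\Theta\preceq I$. We write $\mathrm{avg}$ for an average over times in $\{1,\dots,T\}$. Each index $i$ will receive two times, which determine its positions in the two orders.

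### A.1. A Damped Kernel

A *slot* is a triple $\omega=(i,t,s)$ of an index and two times. For $\omega=(i,t,s)$ and $\tilde\omega=(j,\tilde t,\tilde s)$, let

$$\Gamma_{\omega\tilde\omega}=a_i^T\Phi^{|t-\tilde t|}a_j,\qquad L_{\omega\tilde\omega}=\begin{cases}\Gamma_{\omega\tilde\omega}&\text{if }(\tilde t,j)<(t,i),\\0&\text{otherwise.}\end{cases}$$

Pairs are compared lexicographically. Define $\Gamma'$ and $L'$ in the same way from the second times.

Given numbers $d_\omega$ on any set of slots, let $\xi_t$ be the sum of $d_\omega a_i$ over the slots with first time $t$. Put $z_0=0$ and $z_t=\Phi z_{t-1}+\xi_t$. Then

$$d^T\Gamma d=\sum_t\big(\|\xi_t\|^2+2\xi_t^T\Phi z_{t-1}\big)=\|z_T\|^2+\sum_{t<T}z_t^T(I-\Phi^2)z_t.$$

Both $I$ and $I-\Phi^2$ dominate $\Theta$. Hence $\Gamma$ is positive semi-definite, and

$$\|z_T\|^2\le d^T\Gamma d,\qquad\mathrm{avg}_t\|z_t\|_S^2\le K\,d^T\Gamma d. \tag{4}$$

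The same statements hold for $\Gamma'$.

### A.2. A Space of Slowly Varying Paths

Let $V$ be the space of all pairs $\zeta=(z,z')$ of sequences $z_1,\dots,z_T$ and $z'_1,\dots,z'_T$ in $R^r$. Put

$$\mu_t=\Theta\sum_{\tilde t<t}z_{\tilde t},\qquad\bar\mu=\mathrm{avg}_t\,\mu_t,$$

and define $\mu'_s,\bar\mu'$ from $z'$. Give $V$ the Euclidean norm $N=N(\zeta)$ defined by

$$N^2=\mathrm{avg}_{t,s}\|\mu_t-\mu'_s\|_S^2+\mathrm{avg}_t\|z_t\|_S^2+\mathrm{avg}_s\|z'_s\|_S^2. \tag{5}$$

The first term is at least $\mathrm{avg}_t\|\mu_t-\bar\mu\|_S^2+\mathrm{avg}_s\|\mu'_s-\bar\mu'\|_S^2$.

**Lemma 7** *For all $t$ and $s$, we have $\|\mu_t-\bar\mu\|\le N/\sqrt K$ and $\|\mu_t-\mu'_s\|\le4N/\sqrt K$.*

*Proof.* Fix a unit eigenvector of $S$ with eigenvalue $\theta$. Let $\phi_t$ and $\psi_t$ be the components of $\mu_t-\bar\mu$ and $z_t$ along it. Then $\phi_{t+1}-\phi_t=\theta\psi_t/(KT)$.

The sequence $\phi$ has mean zero, so $\phi_t|\phi_t|$ takes both a nonnegative and a nonpositive value. Its largest absolute value is therefore at most its total variation. Thus

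$$\max_t\phi_t^2\le\sum_{t<T}|\phi_{t+1}-\phi_t|\,\big(|\phi_t|+|\phi_{t+1}|\big)\le\frac\theta K\,\mathrm{avg}_t(\psi_t^2+\phi_t^2).$$

Summing over an eigenbasis gives the first claim, and likewise for $\mu'$. Since $\mu_1=\mu'_1=0$, we get $\|\mu_t\|,\|\mu'_s\|\le2N/\sqrt K$. ∎

For $\omega=(i,t,s)$, let $p_\omega,q_\omega\in V$ represent the functionals

$$\langle p_\omega,\zeta\rangle=a_i^T(\mu_t-\bar\mu),\qquad\langle q_\omega,\zeta\rangle=a_i^T(\mu_t-\mu'_s).$$

We write them in an orthonormal basis of $V$. By Lemma 7, their squared norms are at most $16/K$.

### A.3. Choosing the Times

**Lemma 8** *There are slots $\omega_i=(i,t_i,s_i)$, $i=1,\dots,l$, such that the restrictions of $L$ and $L'$ to these slots have norm at most $2K$, and for all $\zeta\in V$,*

$$\sum_i\langle p_{\omega_i},\zeta\rangle^2\le\tfrac32N^2,\qquad\sum_i\langle q_{\omega_i},\zeta\rangle^2\ge\mathrm{avg}_{t,s}\|\mu_t-\mu'_s\|_S^2-\tfrac12N^2. \tag{6}$$

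*Proof.* Let $\Omega$ be a set containing $\nu$ slots for each index. Define

$$F_p(\Omega)=\frac1\nu\sum_{\omega\in\Omega}p_\omega p_\omega^T,\qquad L(\Omega)=\frac1\nu\,[L_{\omega\tilde\omega}]_{\omega,\tilde\omega\in\Omega},$$

and define $F_q(\Omega)$, $L'(\Omega)$ and $\Gamma(\Omega)$ similarly. We begin with the set $\Omega_0$ of all slots, for which $\nu=T^2$, and halve until $\nu=1$. We maintain

$$\|F_p(\Omega)-F_p(\Omega_0)\|,\ \|F_q(\Omega)-F_q(\Omega_0)\|\le\tfrac12,\qquad\|L(\Omega)\|,\ \|L'(\Omega)\|\le2K. \tag{7}$$

*The initial set.* The quadratic forms of $F_p(\Omega_0)$ and $F_q(\Omega_0)$ are $\mathrm{avg}_t\|\mu_t-\bar\mu\|_S^2$ and $\mathrm{avg}_{t,s}\|\mu_t-\mu'_s\|_S^2$. Both matrices have norm at most 1. So (7) with $\nu=1$ proves the lemma.

Because $L$ ignores second times, $L(\Omega_0)$ has the same norm as

$$\frac1T\,I\otimes H_{\rm low}+\frac1T\sum_{h\ge1}J^h\otimes A\Phi^hA^T.$$

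Here $H_{\rm low}$ is the strictly lower triangle of $H$, and $J$ is the $T\times T$ lower shift. The Frobenius norm of $H_{\rm low}$ is at most $l$, so the first term has norm at most $l/T\le1$. In the second term, $A\Phi^hA^T=H(I-H/(KT))^h$. On an eigenspace of $H$ with eigenvalue $\theta>0$, this term has norm at most

$$\frac\theta T\sum_{h\ge1}\Big(1-\frac{\theta}{KT}\Big)^h\le K.$$

Thus $\|L(\Omega_0)\|\le K+1$, and likewise for $L'$.

*Factorization.* Suppose that $\Omega$ satisfies (7) and $\nu\ge2$. We have $\Gamma(\Omega)=L(\Omega)+L(\Omega)^T+E$, where $E$ collects the pairs of slots with equal $(t,i)$. The matrix $E$ is block diagonal, with blocks of order at most $\nu$ and entries $1/\nu$. Hence $\|\Gamma(\Omega)\|\le4K+1\le5K$.

Since $\Gamma(\Omega)$ is positive semi-definite with diagonal $1/\nu$, each of its rows has squared norm at most $5K/\nu$. The same bound follows for the rows and columns of $L(\Omega)$.

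Take a singular value decomposition $L(\Omega)=U_1\Sigma U_2^T$. Put $X=U_1\Sigma^{1/2}$ and $Y=U_2\Sigma^{1/2}$, so that

$$L(\Omega)=XY^T,\qquad\|X\|^2=\|Y\|^2=\|L(\Omega)\|.$$

For any positive semi-definite $P$, we have $(P^{1/2})_{jj}\le\sqrt{P_{jj}}$. Apply this to $XX^T=(L(\Omega)L(\Omega)^T)^{1/2}$ and $YY^T=(L(\Omega)^TL(\Omega))^{1/2}$. It shows that the rows $X_\omega,Y_\omega$ have squared norms at most $\sqrt{5K/\nu}$. Factor $L'(\Omega)=X'Y'^T$ in the same way.

*Halving.* Consider the six families, indexed by $\omega\in\Omega$,

$$\frac{p_\omega}{\sqrt{2\nu}},\quad\frac{q_\omega}{\sqrt{2\nu}},\quad\frac{X_\omega}{\sqrt{2K}},\quad\frac{Y_\omega}{\sqrt{2K}},\quad\frac{X'_\omega}{\sqrt{2K}},\quad\frac{Y'_\omega}{\sqrt{2K}}.$$

Each family $\{h_\omega\}$ satisfies $\|\sum_\omega h_\omega h_\omega^T\|\le1$ and $\|h_\omega\|^2\le\delta$, where $\delta=2/\sqrt{K\nu}$.

Pair the slots of each index arbitrarily. For each pair $(\omega,\tilde\omega)$, stack its twelve vectors into one vector $v$. Then $\|v\|^2\le12\delta$. The norm of a positive semi-definite matrix is at most the sum of the norms of its diagonal blocks, so $\|\sum vv^T\|\le12$. By (3), with 5 in place of 4, there are signs with $\|\sum\varepsilon vv^T\|\le60\sqrt\delta$.

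Keep $\omega$ if its pair has sign $+1$, and keep $\tilde\omega$ otherwise. Call the resulting set $\Omega^-$. For each family,

$$2\sum_{\Omega^-}h_\omega h_\omega^T-\sum_\Omega h_\omega h_\omega^T=\sum_{\rm pairs}\varepsilon\,\big(h_\omega h_\omega^T-h_{\tilde\omega}h_{\tilde\omega}^T\big).$$

The right side is a difference of two diagonal blocks of $\sum\varepsilon vv^T$. Its norm is at most

$$120\sqrt\delta\le\eta_\nu:=170\,(K\nu)^{-1/4}.$$

Hence $F_p$ and $F_q$ each change by at most $2\eta_\nu$. Let $X_-,Y_-$ consist of the rows kept. Then $L(\Omega^-)=2X_-Y_-^T$, so

$$\|L(\Omega^-)\|\le\|2X_-^TX_-\|^{1/2}\,\|2Y_-^TY_-\|^{1/2}\le\|L(\Omega)\|+2K\eta_\nu.$$

The same holds for $L'$. Finally,

$$\sum_{\nu=2,4,8,\dots}\eta_\nu=\frac{170}{4096\,(2^{1/4}-1)}<\frac14.$$

Over all rounds, $F_p$ and $F_q$ change by less than $1/2$, and the two triangular norms stay below $K+1+K/2$. So (7) holds by induction. ∎

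### A.4. The Decrease in Two Passes

Take the slots of Lemma 8, and restrict $L,L',\Gamma,\Gamma'$ to them. Now $\Gamma=I+L+L^T$, so $\|\Gamma\|\le5K$, and likewise $\|\Gamma'\|\le5K$. Let $\pi$ list the indices by *decreasing* $(t_i,i)$, and let $\sigma$ list them by *increasing* $(s_i,i)$.

Start from $u$, and let $\hat u$ be the vector between the two passes. Write the steps of the first pass as $-d_ia_i$ and those of the second as $d'_ia_i$. Every step is an orthogonal projection, so

$$\Delta:=\|u\|^2-\|Wu\|^2=\|d\|^2+\|d'\|^2.$$

Immediately after index $i$ is updated, the current vector is orthogonal to $a_i$. Expressing it from $\hat u$ in each pass gives

$$a_i^T\Big(\hat u+\sum_{(t_j,j)<(t_i,i)}d_ja_j\Big)=0,\qquad a_i^T\Big(\hat u+\sum_{(s_j,j)\le(s_i,i)}d'_ja_j\Big)=0.$$

Form $z$ from $d$ and $z'$ from $d'$ as in A.1, and take $\zeta=(z,z')$. Summing a geometric series gives

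$$\mu_t=\sum_{j:\,t_j<t}(I-\Phi^{t-t_j})\,d_ja_j,\qquad\sum_jd_ja_j=\mu_T+z_T, \tag{8}$$

and similarly for $\mu'$. The orthogonality relations become

$$a_i^T(\hat u+\mu_{t_i})=-(Ld)_i,\qquad a_i^T(\hat u+\mu'_{s_i})=-((I+L')d')_i. \tag{9}$$

Subtracting them eliminates $\hat u$:

$$\sum_i\langle q_{\omega_i},\zeta\rangle^2=\|(I+L')d'-Ld\|^2\le18K^2\Delta.$$

By (4), the last two terms of (5) sum to at most $5K^2\Delta$. The second inequality in (6) now gives $N^2\le23K^2\Delta+N^2/2$. Hence $N\le7K\sqrt\Delta$.

The first relation in (9) reads $a_i^T(\hat u+\bar\mu)=-(Ld)_i-\langle p_{\omega_i},\zeta\rangle$. By the first inequality in (6),

$$\|\hat u+\bar\mu\|_S\le2K\sqrt\Delta+\sqrt{3/2}\,N\le11K\sqrt\Delta.$$

By (8), $u=(\hat u+\bar\mu)+(\mu_T-\bar\mu+z_T)$. Lemma 7 and (4) bound the Euclidean norm of the second part by

$$7\sqrt{K\Delta}+\sqrt{5K\Delta}\le K\sqrt\Delta.$$

The norm $(x^TS(I+S)^{-1}x)^{1/2}$ is at most both $\|x\|_S$ and $\|x\|$. The triangle inequality therefore gives $u^TS(I+S)^{-1}u\le144K^2\Delta$. This is (2) with $c=1/(144K^2)$. ∎

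## Appendix B. Proof of Theorem 2

Consider any index sequence $i_1,i_2,\dots$ applied to $u$, with steps $d_ta_{i_t}$ and total displacement $v$. We have $\|u+v\|^2=\|u\|^2-\|d\|^2$. Hence $\|d\|^2\le-2u^Tv$, and the Cauchy–Schwarz inequality gives

$$\|u\|^2-\|u+v\|^2=\|d\|^2\le4\sum_t(a_{i_t}^Tu)^2. \tag{10}$$

For $k$ permutations the right side is $4k\,u^TSu$. Taking $u$ to be an eigenvector for $\lambda$ proves part 1.

For a fixed sequence of length $\tau$, let $p$ be its vector of index frequencies. Apply (10) to an eigenvector for the smallest eigenvalue of $\sum_ip_ia_ia_i^T$. The relative decrease is at most $4\tau\lambda^*$, so $\tau^*\ge1/(8\lambda^*)$.

For the upper bound, let $p$ attain $\lambda^*$ and take $\lceil lp_i\rceil$ copies of each $a_i$. This gives at most $2l$ vectors, and the sum of their outer products dominates $l\lambda^*I$. Taking traces shows that $l\lambda^*\le1$. By (2), some sequence of length at most $4l$ multiplies the error by at most $1-cl\lambda^*/2$. Repeating it reaches a factor $\epsilon$ within

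$$4l+\frac{8\log(1/\epsilon)}{c\lambda^*}$$

updates. Since $l\le1/\lambda^*\le8\tau^*$, part 2 follows. ∎

## Appendix C. Proof of Theorem 5

Let $M=8m$. Let $v_1,\dots,v_M\in R^{M-1}$ be the unit vertices of a regular simplex. They satisfy

$$\sum_jv_j=0,\qquad v_j^Tv_{j'}=-\frac1{M-1}\ \ (j\ne j'),\qquad\sum_jv_jv_j^T=\frac M{M-1}I.$$

Split the indices into $M$ groups of equal size $l/M$, which is even. Set $y_ix_i=v_{j(i)}$, where $j(i)$ is the group of $i$.

The point $\alpha=e$ is optimal, with $f^*=-l$. Put $\beta=e-\alpha\in[0,1]^l$. Let $B_j$ be the sum of $\beta_i$ over group $j$, and let $B=\sum_jB_j$. Then $w=-\sum_jB_jv_j$, and the error is

$$G=\tfrac12\|w\|^2+B.$$

Its derivative with respect to a variable $\beta_i$ of group $j$ is

$$g_j=1-v_j^Tw=1+\frac{MB_j-B}{M-1},\qquad\text{so that}\quad\sum_jg_j=M. \tag{11}$$

If all $g_j\ge0$, an update in group $j$ lowers both $\beta_i$ and $g_j$ by $\min(\beta_i,g_j)$. It does not lower the other derivatives. Therefore, from any point with $w=0$ and under any schedule,

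$$0\le g_j\le M\text{ for all }j,\quad\text{and no }\beta_i\text{ ever increases.} \tag{12}$$

**Part 1.** An exact update gains at least as much as setting $\beta_i=0$, which gains $\beta_ig_{j(i)}-\beta_i^2/2$. The sum over $i$ is $\|w\|^2+B-\|\beta\|^2/2\ge G/2$. So a uniform update multiplies the expected error by at most $1-1/(2l)$.

**Part 2.** Fix the value of $\beta$ at the start of a pass. Define

$$h_i(w)=\max_{\beta_i-1\le\delta\le\beta_i}\Big\{\delta\,(1-v_{j(i)}^Tw)-\tfrac12\delta^2\Big\},$$

and let $\delta_i(w)$ be the maximizer. Updating $i$ at $w$ gains $h_i(w)$ and applies the nonexpansive map $w\mapsto w+\delta_i(w)v_{j(i)}$. Also $\|\nabla h_i\|=|\delta_i|\le\sqrt{2h_i}$, so $\sqrt{2h_i}$ is 1-Lipschitz.

Generate the order from independent uniform times in $[0,1]$, and let $\tau$ be one more such time. Let $\Delta_i$ be the actual gain from index $i$. Let $w(\tau)$ be the state at time $\tau$, and let $w^{-i}(\tau)$ be the state if $i$ is skipped.

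The variable $h_i(w^{-i}(\tau))$ has the same distribution as $\Delta_i$. Nonexpansiveness gives $\|w(\tau)-w^{-i}(\tau)\|\le\sqrt{2\Delta_i}$. Together with the Lipschitz bound, these facts give

$$\mathbb E\,h_i(w(\tau))\le4\,\mathbb E\,\Delta_i.$$

By (11) and (12), at the start of the pass we have $MB_j\ge B-M$ for all $j$. We also have $\|w\|^2\le\sum_j(g_j-1)^2\le M^2$. Choosing $\delta=\beta_i$ in $h_i$ gives

$$\sum_ih_i(w(\tau))\ge\sum_jB_j\,g_j(\tau)-\frac B2\ge\frac B2-M\ge\frac G2-M^2.$$

So the expected error after the pass is at most $7G/8+M^2/4$. Iterating gives $(7/8)^kG_0+2M^2$, and $2M^2=128m^2$.

**Part 3.** Cut each listed sequence into four consecutive blocks of length at most $l/4$. There are $4m=M/2$ blocks. Assign them distinct groups, one block at a time. At least $M/2$ groups are always unassigned, so one of these occurs at most $l/(2M)$ times in the current block. Assign that group to the block, and mark its indices that occur there.

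At most half of each group is now marked. Mark further indices until exactly half of each group is marked. Start with $\beta_i=0$ on marked indices and $\beta_i=1$ elsewhere. All $B_j$ are equal, so $w=0$ and $G_0=l/2$.

By (12), marked variables stay at zero. Hence $B_j$ is constant during any run of the block assigned to group $j$. If $B$ falls by $\delta$ during that run, then by (11) $g_j$ rises by $\delta/(M-1)$. Since $g_j$ stays in $[0,M]$, we get $\delta\le M^2$. Each listed sequence therefore lowers $B$ by at most $4M^2=256m^2$. The claim follows from $G\ge B$. ∎

## Appendix D. Proof of Proposition 6

Suppose that the two orders agree on a block. The successively updated errors in that block satisfy $\xi_t=-\frac12\sum_{j=1}^{s-1}\xi_{t-j}$. The sequence $\xi_t=z^{-t}$ is a solution if $z\ne1$ and $z^s=2-z$. In that case $z^{-2s}$ is an eigenvalue of $W$.

Consider the map

$$z\mapsto\exp\Big(\frac{2\pi\sqrt{-1}+\log(2-z)}{s}\Big)$$

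on the disc $|z-1|\le8/s$. There $|\log(2-z)|\le\log2$, so the image lies within $(7/s)2^{1/s}\le8/s$ of 1. Brouwer's theorem gives a fixed point $z$, and $z\ne1$. It satisfies

$$|z|^{2s}=|2-z|^2=1+2|z-1|^2-(|z|^2-1).$$

Whether $|z|\ge1$ or $|z|<1$, we get $|z|^{2s}\le1+128/s^2$. Thus $\rho^2\ge|z|^{-4s}\ge1-256/s^2$, which proves part 1.

In part 2 there are $s\cdot s!$ blocks. The orders agree on each with probability $1/s!$, independently across blocks. The probability that they agree on none is at most $e^{-s}$. ∎
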